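\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}

\title[On the least number of normalized KKT-points]{On the least number of normalized KKT-points \\ in games with a common cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

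\begin{abstract}
We study generalized Nash equilibrium problems (GNEP) in which all players minimize the same, possibly nonconvex, cost. The feasible set $X\subset\R^n$ is compact, connected, and given by smooth constraints satisfying the linear independence constraint qualification. We ask how few normalized Karush-Kuhn-Tucker points there can be if all of them are nondegenerate in the sense of Shikhman. If players coupled by a shared constraint have equal weights, Morse theory yields at least the sum of the Betti numbers of $X$. We prove that for $n\geq 3$ and any other weights the least number is exactly $|\chi(X)|$, the absolute value of the Euler characteristic. One open set of costs attains this number simultaneously for all weights which are bounded away from being equal on a given coupled group of fewer than $n$ players. The restriction on the size of the group cannot be dropped. For the same range of weights, another open set of common costs has no normalized Nash equilibrium at all, even if $X$ is a polytope.
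\end{abstract}

\maketitle

\section{Introduction}

In a generalized Nash equilibrium problem (GNEP) with shared constraints, the players have to keep their joint strategy within a common feasible set $X \subset \R^n$, see \cite{facchinei:2010}. Nash equilibria of such a problem tend to come in continua \cite{dorsch:2013}. Rosen \cite{rosen:1965} selected among them by prescribing, through a vector $r$ of positive weights, the ratios of the players' multipliers. For convex problems with a bounded feasible set and a Slater point, he proved that such a normalized Nash equilibrium exists for every $r$. Shikhman \cite{shikhman:2022} took up the nonconvex case. He defined nondegeneracy for normalized Karush-Kuhn-Tucker (KKT) points, showed that it is generic for fixed $r$, and deduced local uniqueness. Later contributions treat local stability \cite{tang:2026}, computation without convexity \cite{harwood:2025}, and existence of Nash equilibria under playerwise concave constraints \cite{jordan:2025}. The definition in \cite{shikhman:2022} is modeled on nonlinear programming, where nondegeneracy also has global consequences. By the Morse inequalities, the number of KKT-points is then at least the sum $b(X)$ of the Betti numbers of the compact set $X$, see \cite{jongen:2000}. For games, whose study by differential topology goes back at least to \cite{ekeland:1974}, the generalized Poincar\'e-Hopf theorem of Simsek, Ozdaglar and Acemoglu \cite{simsek:2007} gives the weaker bound $|\chi(X)|$, where $\chi$ is the Euler characteristic. For arbitrary vector fields nothing better can be expected, by Hopf's classical theorem; see also \cite{cornet:2000}.

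In this paper, we determine how far the local theory of \cite{shikhman:2022} extends to a global one for the games closest to nonlinear programming, namely those in which all players have the same cost. We assume that $X$ is compact and connected, and that its constraints are smooth and satisfy GNEP-LICQ. The answer depends on the weights. We call them balanced if any two players coupled by an active constraint have the same weight. For balanced weights the bound $b(X)$ remains valid, see Theorem \ref{thm:balanced}. For all other weights, however close to equal ones, and $n\geq 3$, the least number of normalized KKT-points, all of them nondegenerate, is exactly $|\chi(X)|$, see Corollary \ref{cor:least}. The gap between the two numbers is unbounded, see Example \ref{ex:gap}. Our main result, Theorem \ref{thm:main}, is stronger in two respects. First, the remaining points can be placed anywhere in the interior of $X$, with any nonsingular Hessians allowed by the index formula. Second, one open set of costs serves all weights which are bounded away from being equal on a coupled group of fewer than $n$ players. For a group of $n$ players this fails, see Theorem \ref{thm:sharp}. It follows that a game with a common cost may stably lack normalized Nash equilibria on this whole range of weights, although it has one for all balanced weights, see Corollary \ref{cor:none}. We are not aware of earlier results on the sharpness of the bound $|\chi(X)|$ for common costs.

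The proof moves the superfluous critical points of the cost out of $X$ through a small piece of a shared constraint, and then removes the KKT-points which this leaves on the boundary. The first operation is a classical device of differential topology. The second uses rapidly oscillating perturbations, an idea taken from Gromov's convex integration \cite{gromov:1986} and related to holonomic approximation \cite{eliashberg:2002}. We prove what we need of it directly. The contrast between balanced and other weights resembles the symplectic fact that forced intersections can disappear once a submanifold ceases to be Lagrangian \cite{laudenbach:1994,polterovich:1995}.

Section \ref{sec:common} contains the definitions and the two lower bounds. Section \ref{sec:least} contains the construction, its consequences and its limits.

As for notation, gradients $Dp$ are row vectors, $D^Tp$ is the transposed gradient, and $D^2p$ is the Hessian. Smooth means $C^\infty$, and $\|\cdot\|$ is the Euclidean norm. We write $A\Subset U$ if the closure of $A$ is a compact subset of $U$. A cutoff is a smooth function with compact support and values in $[0,1]$.

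\section{Normalized KKT-points for a common cost}
\label{sec:common}

Let $\cN=\{1,\ldots,N\}$, $N\geq 2$, be the set of players. Player $\nu$ controls $x^\nu\in\R^{n_\nu}$, and we write $x=(x^\nu,x^{-\nu})\in\R^n$ with $n=n_1+\ldots+n_N$. We list the individual and the shared constraints together as a finite family $h_j$, $j\in\cI$, of functions of $x$, and put
\[
 X=\left\{x\in\R^n \mid h_j(x)\geq 0,\ j\in\cI\right\},\qquad
 \cI_0(x)=\left\{j\in\cI \mid h_j(x)=0\right\}.
\]
The following is assumed throughout:
\begin{itemize}
\item[(A)] The functions $h_j$ are smooth, and $X$ is nonempty, compact and connected. GNEP-LICQ holds at every $x\in X$, i.e. the gradients $Dh_j(x)$, $j\in\cI_0(x)$, are linearly independent.
\end{itemize}
GNEP-LICQ is generic by \cite{shikhman:2022}. Under (A), the set $X$ is a manifold with corners. Its interior $\inter X$ is connected, and its boundary $\partial X$ consists of the feasible points with an active constraint.

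Given a common cost $p\in C^2(\R^n,\R)$, player $\nu$ solves
\[
 P_\nu(x^{-\nu}):\quad \min_{x^\nu}\ p(x^\nu,x^{-\nu})\quad\mbox{s.t.}\quad (x^\nu,x^{-\nu})\in X.
\]
A point $\bar x\in X$ is a Nash equilibrium if $\bar x^\nu$ is a global solution of $P_\nu(\bar x^{-\nu})$ for every $\nu$. It is strict if these solutions are unique. Open sets of costs refer to uniform convergence on $X$ of the functions and their first two derivatives. Every nonempty open set of costs contains polynomials.

For $r=(r^\nu,\nu\in\cN)$, let $T_r$ be the diagonal $(n\times n)$-matrix which multiplies the variables of player $\nu$ by $r^\nu$. The definitions of \cite{shikhman:2022} then take the following form.

\begin{definition}[Nondegenerate normalized KKT-point, \cite{shikhman:2022}]
\label{def:kkt}
A point $\bar x\in X$ is a normalized KKT-point associated with the weights $r>0$ if
\begin{equation}
\label{eq:kkt}
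 Dp(\bar x)\,T_r=\sum_{j\in\cI_0(\bar x)}\bar\lambda_j Dh_j(\bar x)
 \quad\mbox{with } \bar\lambda_j\geq 0.
\end{equation}
If it is also a Nash equilibrium, it is a normalized Nash equilibrium. It is nondegenerate if all $\bar\lambda_j$ are positive and the matrix
\begin{equation}
\label{eq:nd}
 V^T\Big(T_rD^2p(\bar x)-\sum_{j\in\cI_0(\bar x)}\bar\lambda_jD^2h_j(\bar x)\Big)V
\end{equation}
is nonsingular, where the columns of $V$ form a basis of the common kernel of $Dh_j(\bar x)$, $j\in\cI_0(\bar x)$.
\end{definition}

The index of a nondegenerate point is the sign of the determinant of (\ref{eq:nd}), with the empty determinant equal to $1$. In $\inter X$, the normalized KKT-points are the critical points of $p$, whatever the weights are. They are nondegenerate if and only if $D^2p$ is nonsingular, and their index is $\sign\det D^2p$.

The first lower bound is the generalized Poincar\'e-Hopf theorem, applied to the vector field $T_rD^Tp$.

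\begin{theorem}[Index formula, \cite{simsek:2007}]
\label{thm:index}
Let (A) hold, and let all normalized KKT-points associated with $r$ be nondegenerate. Then their number $k$ is finite, and their indices add up to $\chi(X)$. In particular,
\begin{equation}
\label{eq:k}
 k\geq|\chi(X)|,\qquad k\equiv\chi(X) \pmod 2.
\end{equation}
\end{theorem}

The second lower bound needs a relation between weights and constraints.

\begin{definition}[Coupled players, balanced weights]
\label{def:balanced}
A group $\cM\subset\cN$ with $|\cM|\geq 2$ is called coupled if there exist $x\in X$ and $j\in\cI_0(x)$ such that $D_{x^\nu}h_j(x)\neq 0$ for all $\nu\in\cM$. The weights $r>0$ are called balanced if $r^\mu=r^\nu$ for every coupled pair $\{\mu,\nu\}$.
\end{definition}

Equal weights are always balanced. Without shared constraints all weights are balanced. If $X$ is given by a single constraint, then $\cN$ is coupled, as one sees at a maximizer of the sum of all variables on $X$. In that case only equal weights are balanced.

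We denote by $b(X)=\sum_i\dim H_i(X;\R)$ the sum of the Betti numbers.

\begin{theorem}[Lower bound for balanced weights]
\label{thm:balanced}
Let (A) hold and let $r$ be balanced. Then every global minimizer of $p$ on $X$ is a normalized Nash equilibrium associated with $r$. If all normalized KKT-points associated with $r$ are nondegenerate, there are at least $b(X)$ of them.
\end{theorem}

\proof
For $x\in X$ and $j\in\cI_0(x)$, all players with $D_{x^\nu}h_j(x)\neq0$ have the same weight. Hence $Dh_j(x)T_r$ is a positive multiple of $Dh_j(x)$. Therefore, (\ref{eq:kkt}) describes the KKT-points of the program $\min_{x\in X}p(x)$, and the multipliers agree up to positive factors. A global minimizer is such a point and is a Nash equilibrium. This proves the first assertion.

Let $\bar x$ be a KKT-point. Let $x(u)$, with $x(0)=\bar x$, be a local parametrization of the manifold $\{h_j=0,\ j\in\cI_0(\bar x)\}$, which lies in $X$ near $\bar x$, and put $V(u)=Dx(u)$. Since $Dh_j(x(u))V(u)=0$ for $j\in\cI_0(\bar x)$, we have
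\[
 F_r(u):=V(u)^TT_rD^Tp(x(u))
 =V(u)^T\Big(T_rD^Tp-\sum_{j\in\cI_0(\bar x)}\bar\lambda_jD^Th_j\Big)(x(u)).
\]
The bracket vanishes at $u=0$, so (\ref{eq:nd}) equals $DF_r(0)$. By the first paragraph, $Dh_j(x(u))T_rV(u)=0$ as well. Thus $T_rV(u)=V(u)Q(u)$ with a smooth nonsingular matrix $Q(u)$, and $F_r=Q^TF_{(1,\ldots,1)}$. It follows that $\bar x$ is nondegenerate for $r$ if and only if it is a nondegenerate KKT-point of the program. By the Morse inequalities \cite{jongen:2000}, a program with a compact feasible set $X$, LICQ everywhere, and only nondegenerate KKT-points has at least $b(X)$ of them. \qed

\section{Least number of normalized KKT-points}
\label{sec:least}

We begin with an explicit example showing that Theorem \ref{thm:balanced} can fail for weights arbitrarily close to equal ones.

\begin{example}[Obstacle in the plane]
\label{ex:plane}
Two players control the scalars $u,v\in[-2,2]$ and share the constraint $u^2+v^2\geq1$. Let $r=(1,\rho)$ with $\rho\neq1$, and let
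\[
 p(u,v)=\rho u^2+v^2+\delta\,uv\left(u^2-v^2+\frac{3(\rho+1)}{2(\rho-1)}\left(u^2+v^2-1\right)\right)
\]
with a small $\delta>0$. Then $Dp\,T_r=2\rho\,(u,v)+O(\delta)$. Off the unit circle, multiplying (\ref{eq:kkt}) by $(u,v)^T$ gives a positive left-hand side and a nonpositive right-hand side. On the circle, the right-hand side of (\ref{eq:kkt}) annihilates $(-v,u)^T$, whereas
\[
 Dp\,T_r\,(-v,u)^T=\delta\left(\rho u^4+v^4\right)>0.
\]
So no normalized KKT-point is associated with $r$. Note that $p$ is strongly convex on the square, and that the matrix $T_rD^2p=2\rho I+O(\delta)$ from Rosen's uniqueness condition \cite{rosen:1965} is positive definite there. \qed
\end{example}

This example uses a whole boundary component of a special shape. In general we have only a small piece of a shared constraint at our disposal. We also want to treat many weights at once.

\begin{definition}[Separated weights]
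\label{def:sep}
The share of player $\nu$ under the weights $r>0$ is
\[
 t_\nu(r)=\frac{1/r^\nu}{1/r^1+\ldots+1/r^N}.
\]
For $\cM\subset\cN$ and $\varepsilon>0$ we put
\[
 R(\cM,\varepsilon)=\Big\{r>0\ \Big|\ \max_{\mu,\nu\in\cM}|t_\mu(r)-t_\nu(r)|\geq\varepsilon\Big\}.
\]
\end{definition}

Player $\nu$'s own multiplier for a shared constraint is $\bar\lambda_j/r^\nu$, so $t_\nu(r)$ is this player's fraction of the sum of these multipliers. Up to scaling, the complement of $R(\cN,\varepsilon)$ is a neighborhood of the equal weights which shrinks to them as $\varepsilon\to0$.

The construction rests on four lemmas. The first one keeps KKT-points away from the boundary. We say that $p$ is outward at $x\in\partial X$ if
\[
 Dh_j(x)D^Tp(x)<0\quad\mbox{for all } j\in\cI_0(x).
\]
Such an $x$ is not a normalized KKT-point for any weights. Indeed, multiplying (\ref{eq:kkt}) by $D^Tp(x)\neq0$ gives a positive left-hand side and a nonpositive right-hand side.

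\begin{lemma}[Outward cost]
\label{lem:outward}
There is a smooth function $q$ which is positive on $X$ and outward at every point of $\partial X$.
\end{lemma}

\proof
By GNEP-LICQ and a partition of unity, there is a smooth vector field $\xi$ with $Dh_j(x)\xi(x)>2$ for all $x\in X$, $j\in\cI_0(x)$. For small $\delta>0$ we have $h_j(x+\delta\xi(x))\geq\delta$ for all $x\in X$ and $j\in\cI$. This follows from Taylor's formula where $Dh_j\xi>2$, and from the positivity of $h_j$ on the remaining compact part of $X$. So every point of $X$ has distance $O(\delta)$ from $X_\delta=\{h_j\geq\delta,\ j\in\cI\}$.

The function $\frac12\dist(\cdot,X_\delta)^2$ is locally Lipschitz. At almost every $u$ its gradient is $u-\pi(u)$, where $\pi(u)$ is a nearest point of $X_\delta$. If $x\in X$, $j\in\cI_0(x)$ and $\|u-x\|\leq\delta^2$, then
\[
 \delta\leq h_j(\pi(u))-h_j(x)=Dh_j(x)\left(\pi(u)-u\right)+O(\delta^2),
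\]
uniformly in $x$ and $u$. Hence $Dh_j(x)(u-\pi(u))\leq-\delta/2$ for small $\delta$. We obtain $q$ by convolving with a nonnegative mollifier of radius $\delta^2$ and adding $1$. \qed

\medskip
We shall work in coordinates $(z,y)\in\R^{n-1}\times\R$ on a neighborhood $Z$ of a boundary point, where only one constraint $h$ vanishes somewhere on $Z$, and
\[
 y=h,\qquad Z=B\times(-y_0,y_0),\qquad X\cap Z=B\times[0,y_0).
\]
Here $B$ is an open ball centered at $0$. We call $Z$ a boundary chart. The boundary data of a smooth cost $p$ are
\[
 \varphi(z)=p(z,0),\qquad a(z)=\partial_yp(z,0).
\]
We split $z=(z_1,z')$ and, accordingly, $D\varphi=(\partial_1\varphi,D'\varphi)$. The next lemma is the only place where the separation of the weights is used.

\begin{lemma}[Adapted chart]
\label{lem:chart}
Let $\cM$ be coupled with $|\cM|<n$, let $\varepsilon>0$, and let $Y\subset\R^n$ be a finite union of affine subspaces of codimension at least two. Then there are a boundary chart $Z$, disjoint from $Y$, and a constant $L>0$ with the following properties. At the center $\hat x$ of the chart, $\partial_y$ is a positive multiple of $D^Th(\hat x)$. For any smooth cost and any $r\in R(\cM,\varepsilon)$, a point $(z,0)$ is not a normalized KKT-point if at least one of the inequalities
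\begin{equation}
\label{eq:three}
 a<0,\qquad a>L\|D\varphi\|,\qquad |\partial_1\varphi|>L^2\|D'\varphi\|
\end{equation}
holds at $z$.
\end{lemma}

\proof
Let $h=h_j$ and $x$ be as in Definition \ref{def:balanced}. By GNEP-LICQ, the feasible points near $x$ at which only $h$ is active form a nonempty $(n-1)$-manifold. It is not contained in $Y$. So it has a point $\hat x\notin Y$ with $D_{x^\nu}h(\hat x)\neq0$ for all $\nu\in\cM$.

For $\nu\in\cM$ choose a vector $e^\nu\in\R^n$, supported on the variables of player $\nu$, with $Dh(\hat x)e^\nu=1$. The differences $e^\mu-e^\nu$ span a subspace of $\ker Dh(\hat x)$ of dimension $|\cM|-1\leq n-2$. Choose a basis $w_1,\ldots,w_{n-1}$ of this kernel such that the differences lie in the span of $w_2,\ldots,w_{n-1}$. Put $w_n=D^Th(\hat x)/\|Dh(\hat x)\|^2$. Let $z_1,\ldots,z_{n-1}$ be the first $n-1$ coefficients of $x-\hat x$ in the basis $w_1,\ldots,w_n$, and let $y=h(x)$. These are local coordinates, with coordinate vectors $w_1,\ldots,w_n$ at $\hat x$.

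Consider the compact set
\[
 \Delta=\Big\{t\in\R^N\ \Big|\ t\geq0,\ \sum_\nu t_\nu=1,\ \max_{\mu,\nu\in\cM}|t_\mu-t_\nu|\geq\varepsilon\Big\}.
\]
For $t\in\Delta$, let $(\beta,c)=(\beta_1,\beta',c)$ be the values of the linear form $Dh\,T_t$ on the coordinate vectors at $(z,0)$. At $z=0$ we have
\[
 c=\sum_{\nu\in\cN} t_\nu\frac{\|D_{x^\nu}h(\hat x)\|^2}{\|Dh(\hat x)\|^2}>0,
\]
since $t_\nu>0$ for some $\nu\in\cM$. We also have $\beta'\neq0$ there, since $Dh(\hat x)T_t(e^\mu-e^\nu)=t_\mu-t_\nu$. By compactness, we can choose the chart so small and $L$ so large that $\|\beta\|\leq Lc$ and $c\leq L\|\beta'\|$ for all $z\in B$, $t\in\Delta$.

If $(z,0)$ is a normalized KKT-point associated with $r\in R(\cM,\varepsilon)$, then $Dp$ is a nonnegative multiple of $Dh\,T_{t(r)}$ at this point, and $t(r)\in\Delta$. Hence $\|D\varphi\|\leq La\leq L^2\|D'\varphi\|$. This excludes each inequality in (\ref{eq:three}). \qed

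\medskip
The third lemma says that $a$ can be changed freely, except for its sign at the critical points of $\varphi$.

\begin{lemma}[Change of the normal derivative]
\label{lem:collar}
Let the smooth cost $p$ have boundary data $(\varphi,a)$ and no critical points in $X\cap Z$. Let $\widetilde a$ be smooth and equal to $a$ outside a compact set $K\subset B$, and let $a\widetilde a>0$ at all critical points of $\varphi$. Then there is a smooth cost $\widetilde p$, equal to $p$ outside a compact subset of $Z$, which has boundary data $(\varphi,\widetilde a)$ and no critical points in $X\cap Z$.
\end{lemma}

\proof
The vector $(D\varphi,\,a+s(\widetilde a-a))$ does not vanish on $K$ for $s\in[0,1]$. By compactness, it is bounded away from zero on $K$ for $s\in[-\gamma,1]$, with some $\gamma>0$. Choose a smooth, compactly supported $\omega:\R\to\R$ with $\omega(0)=0$, $\omega'(0)=1$ and $-\gamma\leq\omega'\leq1$. Put
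\[
 \widetilde p(z,y)=p(z,y)+\delta\,\omega(y/\delta)\left(\widetilde a(z)-a(z)\right).
\]
It has the required boundary data. On the support of the added term,
\[
 D\widetilde p=\left(D\varphi,\ a+\omega'(y/\delta)(\widetilde a-a)\right)+O(\delta),
\]
and this is nonzero for small $\delta>0$. \qed

\medskip
In view of Lemma \ref{lem:collar}, we want to satisfy the second inequality in (\ref{eq:three}) near the critical points of $\varphi$ with $a>0$, and the first one far from them. The two regions have to be separated by a wall on which the third inequality holds. The last lemma provides this wall. We use two standard facts, see \cite[Chapter 3]{guillemin:1974}:
\begin{itemize}
\item[(T1)] In a connected open set $O\subset\R^d$, $d\geq2$, any finite subset can be mapped onto any other one of the same cardinality by a diffeomorphism which is the identity outside a compact subset of $O$.
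\item[(T2)] A map of degree zero from the boundary of a $d$-ball to $\R^d\setminus\{0\}$ extends to a map from the ball to $\R^d\setminus\{0\}$.
\end{itemize}

\begin{lemma}[Enclosure of critical points]
\label{lem:wall}
Let $U\subset\R^d$, $d\geq2$, be open and connected. Let $\varphi$ be smooth on $U$ with finitely many critical points, all nondegenerate, whose signs $\sign\det D^2\varphi$ add up to zero. Then for every $\gamma>0$ there are a smooth function $\psi$ with compact support in $U$ and $|\psi|<\gamma$, and an open set $\Omega\Subset U$, such that
\[
 D(\varphi+\psi)\neq0\ \mbox{ on } U\setminus\Omega,\qquad
 \partial_1(\varphi+\psi)\neq0\ \mbox{ on }\partial\Omega.
\]
\end{lemma}

\proof
Call a smooth field $\eta=(\eta_1,\ldots,\eta_d)$ of row vectors on $U$ enclosed if there is an open, possibly empty, set $\Omega\Subset U$ with $\eta\neq0$ on $U\setminus\Omega$ and $\eta_1\neq0$ on $\partial\Omega$.

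By (T1), the critical points of $\varphi$ lie in the interior of an embedded closed ball in $U$. On its boundary $D\varphi$ has degree zero. By (T2) and smoothing, there is a nowhere vanishing, hence enclosed, field $\eta$ such that $\eta-D\varphi$ has compact support. Fix a basis $\tau^1,\ldots,\tau^d$ of row vectors whose first entries equal $1$, and write
\[
 \eta=D\varphi+\sum_{i=1}^d u_i\tau^i
\]
with smooth, compactly supported functions $u_i$. The lemma follows by applying the next claim $d$ times.

\smallskip
{\it Claim. Let $\eta$ be enclosed, let $u$ be smooth with compact support in $U$, and let $\tau$ be a row vector with first entry $1$. Then there are smooth functions $\psi$ with compact support in $U$ and arbitrarily small $\sup|\psi|$ such that $\eta-u\tau+D\psi$ is enclosed.}

\smallskip
Let $\Omega$ belong to $\eta$, let $\kappa$ be a cutoff in $U$ with $\kappa=1$ on $\supp u$, and let $\T=\R/2\pi\mathbb{Z}$. On $U\times\T$ put
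\[
 \hat\eta(z,s)=\eta(z)+\delta\kappa(z)\cos(s)\,\tau.
\]
Fix $\delta>0$ so small that $\hat\eta\neq0$ on $(U\setminus\Omega)\times\T$ and $\hat\eta_1\neq0$ on $\partial\Omega\times\T$. This is possible since $\supp\kappa\setminus\Omega$ and $\partial\Omega$ are compact. Let $m\geq0$ be a smooth function on $\R$ with zero set $[-\delta/2,\delta/2]$, and put
\[
 \sigma(z,s)=\frac{m(\eta_1(z)+\delta\cos s)}{\frac{1}{2\pi}\int_0^{2\pi}m(\eta_1(z)+\delta\cos s')\,ds'}.
\]
The denominator is positive, because the argument of $m$ covers an interval of length $2\delta$. So $\sigma$ is smooth and has mean $1$ in $s$.

The support of $u\sigma$ is compact, and $|\hat\eta_1|\geq\delta/2$ on it. Choose an open neighborhood $A\Subset U\times\T$ of this support with $\hat\eta_1\neq0$ on $\overline A$. Put
\[
 E=\hat\eta-u\sigma\tau,\qquad \hat\Omega=(\Omega\times\T)\cup A.
\]
Outside the open set $\hat\Omega$, and in particular on its boundary, we have $E=\hat\eta$. Moreover, $\partial\hat\Omega\subset(\partial\Omega\times\T)\cup\partial A$. Therefore,
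\begin{equation}
\label{eq:E}
 E\neq0\ \mbox{ outside }\hat\Omega,\qquad E_1\neq0\ \mbox{ on }\partial\hat\Omega.
\end{equation}
The function $\delta\kappa\cos s+u(1-\sigma)$ has mean zero in $s$. Its integral $\Psi(z,s)$ from $0$ to $s$ is thus smooth on $U\times\T$, and it vanishes for $z\notin\supp\kappa$. For $\ell>0$ put $\psi(z)=\ell^{-1}\Psi(z,\ell\,\tau z)$. Then
\[
 (\eta-u\tau+D\psi)(z)=E(z,\ell\,\tau z)+\ell^{-1}(D_z\Psi)(z,\ell\,\tau z).
\]
Both $\psi$ and the last term vanish outside $\supp\kappa$ and are $O(1/\ell)$ uniformly. By (\ref{eq:E}) and compactness, $\|E\|$ is bounded away from zero on $(\supp\kappa\times\T)\setminus\hat\Omega$, and so is $|E_1|$ on $\partial\hat\Omega$. The set
\[
 \Omega_\ell=\{z\in U\mid (z,\ell\,\tau z)\in\hat\Omega\}\Subset U
\]
is open, and $(z,\ell\,\tau z)\in\partial\hat\Omega$ for $z\in\partial\Omega_\ell$. Hence, for large $\ell$, the field $\eta-u\tau+D\psi$ is enclosed by means of $\Omega_\ell$. \qed

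\medskip
We can now prove the main result.

\begin{theorem}[Prescribed normalized KKT-points]
\label{thm:main}
Let (A) hold, let $\cM$ be a coupled group with $|\cM|<n$, and let $\varepsilon>0$. Let $\bar x_1,\ldots,\bar x_k$, $k\geq0$, be distinct points of $\inter X$, and let $H_1,\ldots,H_k$ be nonsingular symmetric $(n\times n)$-matrices with
\[
 \sum_{i=1}^k\sign\det H_i=\chi(X).
\]
\begin{itemize}
\item[(a)] There is a smooth common cost $p$ with $D^2p(\bar x_i)=H_i$ such that, for every $r\in R(\cM,\varepsilon)$, the normalized KKT-points associated with $r$ are exactly $\bar x_1,\ldots,\bar x_k$. All of them are nondegenerate.
\item[(b)] Suppose in addition that $n_\nu\leq n-2$ for all $\nu$, that the players' diagonal blocks of each $H_i$ are positive definite, and that any two of the $\bar x_i$ differ in the variables of at least two players. Then $p$ can be chosen such that all $\bar x_i$ are strict Nash equilibria.
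\item[(c)] Every cost sufficiently close to $p$ has exactly $k$ normalized KKT-points for every $r\in R(\cM,\varepsilon)$. They are nondegenerate, independent of $r$, and close to the $\bar x_i$. In case (b) they are strict Nash equilibria.
\end{itemize}
\end{theorem}

\proof
Note that $n\geq3$. Put $S=\{\bar x_1,\ldots,\bar x_k\}$. In case (b) let
\[
 Y_i=\bigcup_{\nu\in\cN}\left\{x\in\R^n \mid x^{-\nu}=\bar x_i^{-\nu}\right\}
\]
be the set of unilateral deviations from $\bar x_i$. Otherwise let $Y_i=\{\bar x_i\}$. In both cases $Y=Y_1\cup\ldots\cup Y_k$ is a finite union of affine subspaces of codimension at least two, and $\bar x_i\notin Y_l$ for $l\neq i$. We modify the cost several times and keep the names $p$, $\varphi$, $a$.

\smallskip
{\it Step 1: the initial cost.} Let $q$ be given by Lemma \ref{lem:outward}. Take cutoffs $\kappa_i$, equal to $1$ near $\bar x_i$, whose supports are disjoint, lie in $\inter X$, and miss $Y_l$ for $l\neq i$. Put
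\[
 p(x)=q(x)+\sum_{i=1}^k\kappa_i(x)\left(\tfrac12(x-\bar x_i)^TH_i(x-\bar x_i)-q(x)\right).
\]
Each $\bar x_i$ is a critical point with Hessian $H_i$, we have $p=q$ near $\partial X$, and
\begin{equation}
\label{eq:nash}
 p=0\ \mbox{ on } S,\qquad p>0\ \mbox{ on }(X\cap Y)\setminus S.
\end{equation}
The other critical points in $X$ form a compact subset of $\inter X\setminus S$. Let $\kappa$ be a cutoff in $\inter X\setminus S$ which equals $1$ near this subset. By Sard's theorem, there are arbitrarily small regular values $c$ of $Dp$ outside the null set $Dp(Y)$. Subtract $\kappa(x)\,cx$ from $p$. For small $c$, the properties just listed persist, and the critical points in $X\setminus S$ lie in the interior of $\{\kappa=1\}$. Hence they form a finite set $S'\subset\inter X\setminus Y$.

\smallskip
{\it Step 2: moving $S'$ out of $X$.} Take $Z$ and $L$ from Lemma \ref{lem:chart}. Since $p$ is outward at $\hat x$, we may shrink $Z$ so that $\partial_yp<0$ on $Z$. The open set $O=(\inter X\cup Z)\setminus Y$ is connected, and the critical points of $p$ in $O$ are those of $S'$. By (T1), there is a diffeomorphism $\Phi$, equal to the identity outside a compact subset of $O$, with $\Phi(S')\subset Z\setminus X$. Replace $p$ by $p\circ\Phi^{-1}$. Now $S$ is the set of all critical points in $X$. The cost has not changed near $Y$ or near $\partial X\setminus Z$, and $a<0$ outside a compact subset of $B$. All further changes have compact support in $Z$ and create no critical points in $X\cap Z$. So they preserve these properties.

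Choose a concentric open ball $B'\Subset B$ with $a<0$ on $B\setminus B'$. As in Step 1, subtract a small generic linear function of $z$, multiplied by a cutoff in $Z$ which equals $1$ near $\overline{B'}\times\{0\}$. Then the critical points of $\varphi$ in $\overline{B'}$ are nondegenerate, hence finite in number, and still $a<0$ on $B\setminus B'$. At each of these points $a\neq0$. Divide them into the sets $C_+$ and $C_-$ according to the sign of $a$.

For the weights $(1,\ldots,1)$, the normalized KKT-points are the points of $S$ and of $C_+\times\{0\}$. The latter have the multiplier $a>0$, and (\ref{eq:nd}) equals $D^2\varphi$ for them, as in the proof of Theorem \ref{thm:balanced}. The indices over $S$ add up to $\chi(X)$. So Theorem \ref{thm:index} gives
\begin{equation}
\label{eq:zero}
 \sum_{z\in C_+}\sign\det D^2\varphi(z)=0.
\end{equation}

\smallskip
{\it Step 3: building the wall.} Since $n-1\geq2$, the set $B'\setminus C_-$ is connected. Choose a nonempty connected open set $U\Subset B'\setminus C_-$ containing $C_+$. By Lemma \ref{lem:collar} we may add to $a$ any positive multiple of a cutoff in $B'\setminus C_-$. In this way we achieve $a>0$ on $\overline U$. Choose $y_1\in(0,y_0)$ with $\partial_yp>0$ on $\overline U\times[-y_1,y_1]$, and a cutoff $\kappa(y)$ in $(-y_1,y_1)$ which equals $1$ near $0$.

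By (\ref{eq:zero}), Lemma \ref{lem:wall} applies to $\varphi$ on $U$ and yields $\psi$ and $\Omega$. Add $\psi(z)\kappa(y)$ to $p$. This changes $\partial_yp$ by $\psi\kappa'$. If $\sup|\psi|$ is small enough, $\partial_yp$ stays positive on $\overline U\times[-y_1,y_1]$, so no critical point is created. The function $a$ is unchanged, and the new boundary data satisfy:
\begin{itemize}
\item[(W1)] $a>0$ at the critical points of $\varphi$ in $\Omega$, and $a<0$ at those in $B\setminus\Omega$;
\item[(W2)] $\partial_1\varphi\neq0$ on $\partial\Omega$.
\end{itemize}
Indeed, there are no critical points in $U\setminus\Omega$, and those outside $U$ belong to $C_-$ or to $B\setminus B'$.

\smallskip
{\it Step 4: compressing the wall.} Let $\kappa_1(z)$ be a cutoff in $B$ which equals $1$ on $B'$, and let $\kappa(y)$ be as in Step 3. Let $\Phi_s$ be the flow of the vector field $-\kappa_1(z)\kappa(y)\,z_1\partial_1$. It preserves $y$, and its action on $z$ does not depend on $y$ for $y$ near $0$. On $B'\times\{0\}$ it is given by $(z_1,z')\mapsto(e^{-s}z_1,z')$ for $s\geq0$.

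Replace $p$ by $p\circ\Phi_s^{-1}$ and $\Omega$ by its image. Both $\varphi$ and $a$ are transported by the same diffeomorphism of $B$, so (W1) persists. At corresponding points of $\partial\Omega$, the derivative $\partial_1\varphi$ is multiplied by $e^s$, while $D'\varphi$ is unchanged. By (W2) and compactness, for large $s$ we obtain
\begin{equation}
\label{eq:wall}
 |\partial_1\varphi|>L^2\|D'\varphi\|
\end{equation}
on $\partial\Omega$, and hence on an open neighborhood $W$ of $\partial\Omega$.

\smallskip
{\it Step 5: the final normal derivative.} The set $\{a\geq0\}$ is compact. So we obtain a function which is negative on all of $B$ by subtracting from $a$ a large multiple of a cutoff. Next, add a large multiple of a cutoff in $\Omega$ which equals $1$ on the compact set $\overline\Omega\setminus W\subset\Omega$. The resulting function $\widetilde a$ satisfies
\[
 \widetilde a<0\ \mbox{ on } B\setminus\Omega,\qquad
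 \widetilde a>L\|D\varphi\|\ \mbox{ on }\Omega\setminus W.
\]
By (\ref{eq:wall}), $\varphi$ has no critical points in $W$. Together with (W1), this gives $a\widetilde a>0$ at all critical points of $\varphi$. We replace $a$ by $\widetilde a$ by means of Lemma \ref{lem:collar}.

Now one of the inequalities (\ref{eq:three}) holds at every $z\in B$, and $p$ is outward on $\partial X\setminus Z$. Thus, for $r\in R(\cM,\varepsilon)$, there is no normalized KKT-point on $\partial X$. The interior ones are the critical points $\bar x_i$, with Hessians $H_i$. This proves (a). Since (\ref{eq:nash}) still holds, (b) follows as well.

\smallskip
{\it Step 6: stability.} There is a concentric open ball $B''\Subset B$ such that $p=q$ near the compact set $\partial X\setminus(B''\times\{0\})$. Being outward on this set is preserved under $C^1$-small changes of the cost. So is the validity of one of the inequalities (\ref{eq:three}) at every point of $\overline{B''}$. Neither condition involves $r$. Under $C^2$-small changes, the cost keeps exactly one critical point near each $\bar x_i$, with a Hessian close to $H_i$, and acquires no other one in $X$.

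In case (b), suppose that along a sequence of costs converging to $p$ the critical point near $\bar x_i$ admits a different feasible point, reached by a unilateral deviation, whose cost is not larger. Every accumulation point of these deviations lies in $X\cap Y_i$ and has $p\leq0$. By (\ref{eq:nash}) it equals $\bar x_i$. But all costs close to $p$ are strictly convex in each player's variables on a fixed ball around $\bar x_i$, a contradiction. This proves (c). \qed

\medskip
Theorems \ref{thm:index} and \ref{thm:main} together give all possible numbers of normalized KKT-points for weights which are not balanced.

\begin{corollary}[Least number]
\label{cor:least}
Let (A) hold, let $n\geq3$, and let the weights $r$ be not balanced. There is a common cost with exactly $k$ normalized KKT-points associated with $r$, all of them nondegenerate, if and only if $k$ satisfies (\ref{eq:k}). In particular, the least such number is $|\chi(X)|$. Each such $k$ is attained on a nonempty open set of costs. If $n_\nu\leq n-2$ for all $\nu$, e.g. if $N\geq3$, then all $k$ points can be made strict Nash equilibria.
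\end{corollary}

\proof
Necessity is Theorem \ref{thm:index}. For sufficiency, let $\cM=\{\mu,\nu\}$ be a coupled pair with $r^\mu\neq r^\nu$, and put $\varepsilon=|t_\mu(r)-t_\nu(r)|$. Choose $k$ interior points any two of which differ in all coordinates. For $(k+\chi(X))/2$ of them take $H_i=I$. For the others take the identity matrix with two additional symmetric entries $2$, placed between one variable of player $1$ and one of player $2$. This matrix has determinant $-3$, and its diagonal blocks are identity matrices. Apply Theorem \ref{thm:main}. \qed

\begin{example}[Unbounded gap]
\label{ex:gap}
Let $N=2$, $n_1=2$, $n_2=1$. Let $X\subset\R^3$ be a smooth solid handlebody of genus $g\geq1$ with $g-1$ small spherical cavities, described by a single shared constraint which has $0$ as a regular value. Its Betti numbers are $1$, $g$ and $g-1$, so $b(X)=2g$ and $\chi(X)=0$. For equal weights, every common cost with only nondegenerate normalized KKT-points has at least $2g$ of them. On the other hand, for every $\gamma>1$, Theorem \ref{thm:main} with $k=0$ and $\varepsilon=(\gamma-1)/(\gamma+1)$ gives a polynomial common cost which has no normalized KKT-point unless $1/\gamma<r^1/r^2<\gamma$. \qed
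\end{example}

If $\chi(X)\neq0$, some normalized KKT-points remain. However, they need not be Nash equilibria.

\begin{corollary}[Nonexistence of normalized Nash equilibria]
\label{cor:none}
Let (A) hold, let $\cM$ be a coupled group with $|\cM|<n$, and let $\varepsilon>0$. There is a nonempty open set of common costs which have no normalized Nash equilibrium associated with any $r\in R(\cM,\varepsilon)$.
\end{corollary}

\proof
Apply parts (a) and (c) of Theorem \ref{thm:main} with $k=|\chi(X)|$ and $H_i=\operatorname{diag}(-1,\pm1,1,\ldots,1)$, where the sign is chosen so that $\det H_i$ has the sign of $\chi(X)$. All normalized KKT-points are interior, and at each of them player $1$ can lower the cost by changing the first variable. \qed

\begin{example}[Budget constraint]
Let $X=\{x\geq0 \mid \sum_{i=1}^n x_i\leq1\}$, and let some player control at least two variables. Then $\cN$ is coupled and $N<n$. By Corollary \ref{cor:none}, for every $\varepsilon>0$ there is a polynomial common cost whose normalized Nash equilibria occur only for weights under which all shares differ by less than $\varepsilon$. For equal weights there is one, by Theorem \ref{thm:balanced}. Of the assumptions of Rosen's existence theorem, only the convexity of the cost in the players' own variables is missing here. \qed
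\end{example}

Finally, we show that the assumption $|\cM|<n$ cannot be dropped from Theorem \ref{thm:main}. The only excluded case is $\cM=\cN$ with one variable per player.

\begin{theorem}[Scalar players]
\label{thm:sharp}
Let (A) hold, let $N=n$, and let $X$ be given by a single constraint $h\geq0$. Then every common cost has a normalized KKT-point associated with some $r\in R(\cN,1/n)$.
\end{theorem}

\proof
Suppose that $p$ has none. Then $Dp\neq0$ on $X$, because a critical point is a normalized KKT-point for all weights. Let $C\subset\partial X$ be the set of points which are normalized KKT-points for some weights. It contains the global minimizers of $p$. The set
\[
 \Big\{t\in\R^n\ \Big|\ t\geq0,\ \sum_\nu t_\nu=1,\ \max_{\mu,\nu}|t_\mu-t_\nu|\leq1/n\Big\}
\]
is compact. It consists of positive vectors, since a zero entry forces another entry to be at least $1/(n-1)$. By assumption, a boundary point $x$ belongs to $C$ if and only if $Dp(x)$ is a positive multiple of $Dh(x)T_t$ for some $t$ in this set. Hence $C$ is closed.

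At a point of $C$ no partial derivative $D_{x^\nu}h$ vanishes. Otherwise (\ref{eq:kkt}) would give $D_{x^\nu}p=0$ and would remain valid as $r^\nu\to0$. Then $t_\nu(r)\to1$, so $r$ would enter $R(\cN,1/n)$. Consequently,
\[
 C=\left\{x\in\partial X \mid D_{x^\nu}p(x)\cdot D_{x^\nu}h(x)>0\mbox{ for all }\nu\in\cN\right\},
\]
where for the inclusion $\supset$ we take $r^\nu=D_{x^\nu}h(x)/D_{x^\nu}p(x)$. So $C$ is also open in $\partial X$, and it contains a connected component of this compact hypersurface. At a maximizer of $x^1$ on that component we have $D_{x^2}h=0$, a contradiction. \qed

\medskip
For every $n\geq2$, this applies to a smoothly embedded product of a circle and an $(n-1)$-ball. There $\cN$ is coupled and $\chi(X)=0$. Hence the conclusion of Theorem \ref{thm:main} fails for $|\cM|=n$, $k=0$ and $\varepsilon\leq1/n$.

\begin{remark}[Scope of the results]
If $k<b(X)$, no open set of costs in Theorem \ref{thm:main} can serve all $\varepsilon>0$ at once. Indeed, such a set contains a cost whose KKT-points for equal weights are all nondegenerate \cite{jongen:2000}. There are at least $b(X)$ of them, and by the implicit function theorem they persist for all nearby weights. Two cases are not settled here. For $n=2$ and fixed weights we do not determine the least number on every feasible set, although Example \ref{ex:plane} shows that the bound $b(X)$ fails there too. For two players one of whom has a single variable, we do not claim that the remaining points can be made Nash equilibria. \qed
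\end{remark}

\end{document}
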